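\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\alpha}
\newcommand{\T}{\theta}
\newcommand{\HT}{\hat{\theta}_{n}}
\newcommand{\ep}{\epsilon}
\newcommand{\pa}{\partial}

\title{Test for parameter change based on the density power divergence:\\ a short derivation of the limiting null distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study revisits the robust test for parameter change of Song and Kang (J. Stat. Comput. Simul., 2021) and gives a simpler proof that the underlying score process converges to a Brownian bridge. We center the partial sums before differentiating them. The limiting Hessian then cancels, and the mean value inequality replaces the usual expansions of the score process and of the estimator. For GARCH models, we obtain the required moment bounds from the fact that the conditional variance is a power series in the parameter with nonnegative coefficients. No earlier result on estimation in GARCH models is needed.
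\end{abstract}

\section{Introduction}

Outliers and structural breaks often occur in the same data set, and a few outliers can make a likelihood based test miss a break or report a false one. See Tsay (1988) for an early discussion and Aue and Horv\'ath (2013) for a review of change point methods. To address this difficulty, Song and Kang (2021) modified the score test of Horv\'ath and Parzen (1994) by using the density power (DP) divergence of Basu et al. (1998). Their main theorem says that the partial sums of the resulting scores, evaluated at the minimum DP divergence estimator (MDPDE), converge to a Brownian bridge. They proved it for i.i.d. observations and for GARCH models. Related tests were developed by Kang and Song (2020) and Song (2021).

Our subject is the proof of that theorem. Limits of this kind have been derived in several settings; see, for example, Hjort and Koning (2002), Berkes et al. (2004), Zeileis and Hornik (2007), and Negri and Nishiyama (2012). The usual argument expands each partial sum about the true parameter, substitutes a linear representation of the estimator, and controls the Hessians at intermediate points that depend on both the sample size and the time index. Hjort and Koning (2002) give the calculation briefly, under unspecified standard regularity conditions. Negri and Nishiyama (2012, Theorem 3.2) take the control of the Hessians as a hypothesis, and Song and Kang (2021) prove it in a separate lemma for each model. For GARCH models, the latter authors also rely on the consistency and asymptotic normality of the MDPDE, and on a series of bounds from Francq and Zako\"{\i}an (2004) and Lee and Song (2009).

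In this study, we simplify the argument in two ways. First, we center the partial sums, as functions of the parameter, before differentiating. The derivative of a centered sum is negligible on a whole fixed ball, so there are no intermediate points to follow and no linear representation to substitute. This gives one short lemma that serves both models. Second, we view the monomials of the GARCH conditional variance as probability weights. Its relative derivatives are then bounded by moments of the degree of a monomial, and one evaluation at a slightly larger parameter controls these moments. From the GARCH literature we need only that the stationary solution is causal and has a finite moment of some positive order.

These devices have antecedents. Centering is a familiar way to remove the effect of estimation from residual CUSUM tests; see Kulperger and Yu (2005) and Kirch and Tadjuidje Kamgaing (2012). The centering identity also appears in Remark 2 of Song and Kang (2021), where it motivates a change-point estimator. Berkes et al. (2003) and Francq and Zako\"{\i}an (2004) already derive bounds on relative derivatives from a small moment, by termwise estimates, and the probabilistic reading of a power series is classical (cf. Noack (1950)). Our contribution is the shorter route to the theorem.

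Section 2 states the results for i.i.d. observations, and Section 3 those for GARCH models. Section 4 gives a concluding remark. All proofs are collected in the Appendix.

\section{DP divergence based test for i.i.d. observations}

Let $\{f_\T\,|\,\T\in\Theta\subset\mathbb R^d\}$ be a family of densities and fix $\A\geq0$. The DP divergence between densities $g$ and $f$ is
\[
d_\A(g,f)=\begin{cases}
\displaystyle\int\Big\{f^{1+\A}-\Big(1+\frac1\A\Big)g f^\A+\frac1\A g^{1+\A}\Big\}dz, &\A>0,\\[3mm]
\displaystyle\int g\log(g/f)\,dz, &\A=0.
\end{cases}
\]
It is nonnegative and vanishes only if $f=g$ almost everywhere (Basu et al. (1998)). Put
\[
l_\A(x;\T)=\begin{cases}
\displaystyle\int f_\T^{1+\A}(z)dz-\Big(1+\frac1\A\Big)f_\T^\A(x), &\A>0,\\[2mm]
-\log f_\T(x), &\A=0,
\end{cases}
\qquad H_{\A,k}(\T)=\frac1k\sum_{i=1}^k l_\A(X_i;\T).
\]
The MDPDE $\HT$ is any measurable minimizer of $H_{\A,n}$ over $\Theta$, and the null hypothesis is
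\[
H_0:\ X_1,\dots,X_n\ \text{are i.i.d. with density } f_{\T_0}.
\]
The true parameter $\T_0$ is understood to be an interior point of $\Theta$ and to be identifiable, that is, $f_\T=f_{\T_0}$ a.e. only if $\T=\T_0$; see Remark \ref{Rm.conv}.

We write $\pa$ for differentiation with respect to $\T$ and $\pa^2$ for the Hessian. The symbol $\|\cdot\|$ stands for the Euclidean norm or the operator norm, and $\|F\|_V=\sup_{\T\in V}\|F(\T)\|$. Further, $B_d$ and $B_d^o$ are the standard $d$-dimensional Brownian motion and Brownian bridge.

The test is built on the partial sums $S_k(\T)=k\,\pa H_{\A,k}(\T)$, with $S_0=0$. Our proof works with their centered versions
\begin{equation}\label{U}
U_{n,k}(\T)=S_k(\T)-\frac kn S_n(\T),\qquad 0\leq k\leq n.
\end{equation}
Since $S_n(\HT)=0$ for large $n$, the value of $U_{n,k}$ at $\HT$ is the quantity of interest. Its value at $\T_0$ is an ordinary CUSUM of i.i.d. vectors. We shall see that $U_{n,k}$ has Lipschitz constant $o(n)$ near $\T_0$, uniformly in $k$, so that these two values differ by $o_P(\sqrt n)$.

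The assumptions are those of Song and Kang (2021).
\begin{enumerate}
\item[\bf A1.] $\Theta$ is compact.
\item[\bf A2.] Both $f_\T$ and $\int f_\T^{1+\A}(z)dz$ depend continuously on $\T$.
\item[\bf A3.] $\sup_{\T\in\Theta}|l_\A(x;\T)|\leq B(x)$ for a function $B$ with $E B(X_1)<\infty$.
\item[\bf A4.] $\int f_\T^{1+\A}(z)dz$ can be differentiated twice under the integral sign.
\item[\bf A5.] $\pa^2 l_\A(x;\T)$ is continuous in $\T$, and $E\|\pa^2 l_\A(X_1;\cdot)\|_{N}<\infty$ for an open neighborhood $N$ of $\T_0$.
\item[\bf A6.] $K_\A=E[\pa l_\A(X_1;\T_0)\,\pa l_\A(X_1;\T_0)']$ and $J_\A=-E[\pa^2 l_\A(X_1;\T_0)]$ are finite and invertible.
\end{enumerate}
The next two statements are Theorems 1 and 2 of that paper.

\begin{theorem}\label{Thm1}
Let $\A\geq0$. If $H_0$ and {\bf A1}--{\bf A6} hold, then
\[
K_\A^{-1/2}\frac{[ns]}{\sqrt n}\,\pa H_{\A,[ns]}(\HT)\stackrel{w}{\longrightarrow}B_d^o(s)\quad\text{in }\mathbb D([0,1],\mathbb R^d).
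\]
\end{theorem}

\begin{theorem}\label{Thm2}
Under the conditions of Theorem \ref{Thm1},
\[
T_n^\A:=\max_{1\leq k\leq n}\frac{k^2}{n}\,\pa H_{\A,k}(\HT)'K_\A^{-1}\pa H_{\A,k}(\HT)\stackrel{d}{\longrightarrow}\sup_{0\leq s\leq1}\|B_d^o(s)\|^2.
\]
\end{theorem}

\begin{remark}\label{Rm.conv}
Song and Kang (2021) use the two conventions on $\T_0$ without listing them, when they write $\pa H_{\A,n}(\HT)=0$ and when they deduce consistency. Neither can be dropped. Take $\A=0$ and $\T_0=0$. For the family $N(\T,1)$ with $\Theta=[0,1]$, the process at $s=1$ does not tend to zero. For $N(\T^3-\T,1)$ with $\Theta=[-2,2]$, one may choose minimizers tending to $1$, and the limit is then $2B_1^o$.
\end{remark}

\begin{remark}\label{Rm.K}
In practice, $K_\A$ is replaced by $\hat K_\A=n^{-1}\sum_{i=1}^n\pa l_\A(X_i;\HT)\,\pa l_\A(X_i;\HT)'$. Song and Kang (2021) impose a further moment condition for this step. We show at the end of the Appendix that it is unnecessary.
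\end{remark}

\section{DP divergence based test for GARCH processes}

Let $\{X_t\,|\,t\in\mathbb Z\}$ be a strictly stationary solution of
\[
X_t=\sigma_t\ep_t,\qquad \sigma_t^2=\omega_0+\sum_{i=1}^p\A_{0i}X_{t-i}^2+\sum_{j=1}^q\beta_{0j}\sigma_{t-j}^2,
\]
where the $\ep_t$ are i.i.d. $N(0,1)$. The null hypothesis $H_0$ now says that $X_1,\dots,X_n$ come from this process. The parameter $\T=(\omega,\A_1,\dots,\A_p,\beta_1,\dots,\beta_q)'$ has dimension $D=p+q+1$ and true value $\T_0$, and it ranges over $\Theta\subset(0,\infty)\times[0,\infty)^{p+q}$.

Starting from fixed nonnegative constants in place of the unobserved squares and variances, define
\begin{equation}\label{rec}
\tilde v_t(\T)=\omega+\sum_{i=1}^p\A_iX_{t-i}^2+\sum_{j=1}^q\beta_j\tilde v_{t-j}(\T),\qquad t\geq1.
\end{equation}
Let $v_t(\T)$ be the stationary solution of the same recursion, given by (\ref{series}) below. With
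\[
\varphi(x,v)=\begin{cases}
\displaystyle v^{-\A/2}\Big\{\frac1{\sqrt{1+\A}}-\Big(1+\frac1\A\Big)\exp\Big(-\frac{\A x^2}{2v}\Big)\Big\}, &\A>0,\\[3mm]
\displaystyle\frac12\Big(\frac{x^2}v+\log v\Big), &\A=0,
\end{cases}
\]
put $\tilde l_t(\T)=\varphi(X_t,\tilde v_t(\T))$ and $l_t(\T)=\varphi(X_t,v_t(\T))$. The MDPDE of Lee and Song (2009) is
\[
\HT\in\argmin_{\T\in\Theta}\tilde H_{\A,n}(\T),\qquad \tilde H_{\A,k}(\T)=\frac1k\sum_{t=1}^k\tilde l_t(\T).
\]
We assume the following.
\begin{enumerate}
\item[\bf G1.] $\Theta$ is compact.
\item[\bf G2.] $\sup_{\T\in\Theta}\sum_{j=1}^q\beta_j<1$.
\item[\bf G3.] The polynomials $\mathcal A(z)=\sum_{i=1}^p\A_{0i}z^i$ and $\mathcal B(z)=1-\sum_{j=1}^q\beta_{0j}z^j$ have no common root.
\item[\bf G4.] $\T_0$ is an interior point of $\Theta$.
\end{enumerate}
These conditions are contained in the four assumptions in Section 3 of Song and Kang (2021). The next statement is their Theorem 3, in which
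\[
k(\A)=\frac{(1+\A)^2(1+2\A^2)}{2(1+2\A)^{5/2}}-\frac{\A^2}{4(1+\A)},\qquad
J_{1,\A}=E\big[\sigma_t^{-2\A-4}\,\pa v_t(\T_0)\,\pa v_t(\T_0)'\big].
\]

\begin{theorem}\label{Thm3}
Let $\A\geq0$. If $H_0$ and {\bf G1}--{\bf G4} hold, then $k(\A)>0$, the matrix $J_{1,\A}$ is finite and positive definite, and
\[
\frac1{\sqrt{k(\A)}}J_{1,\A}^{-1/2}\frac{[ns]}{\sqrt n}\,\pa\tilde H_{\A,[ns]}(\HT)\stackrel{w}{\longrightarrow}B_D^o(s)\quad\text{in }\mathbb D([0,1],\mathbb R^D).
\]
Consequently,
\[
\tilde T_n^\A:=\frac1{k(\A)}\max_{1\leq k\leq n}\frac{k^2}{n}\,\pa\tilde H_{\A,k}(\HT)'J_{1,\A}^{-1}\,\pa\tilde H_{\A,k}(\HT)\stackrel{d}{\longrightarrow}\sup_{0\leq s\leq1}\|B_D^o(s)\|^2.
\]
\end{theorem}

\begin{remark}
Normality of $\ep_t$ is also assumed by Song and Kang (2021), in the Proposition 1 on which their Theorem 3 rests. We have adjusted two constants printed in the arXiv version of their paper, as the calculation (\ref{gauss}) requires. The exponent in $k(\A)$ is $5/2$ rather than $2/5$. The loss for $\A=0$ carries a factor $1/2$, which does not change $\HT$ and makes the value $k(0)=1/2$ correct.
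\end{remark}

\section{Concluding remark}

We derived the limiting null distribution of the DP divergence based test, in both models, from one lemma on centered partial sums. The lemma does not involve the form of the divergence. To apply it to another model or another smooth objective function, one has to check consistency, a uniform law of large numbers for the Hessian with a limit invertible at $\T_0$, and a functional central limit theorem at $\T_0$.

\section{Appendix}

The proofs below cover all $\A\geq0$. We use two standard limit theorems.
\begin{description}
\item[Uniform law of large numbers (ULLN).] Let $\{F_t\}$ be a stationary ergodic sequence of random continuous maps from a compact set $V\subset\mathbb R^d$ to a Euclidean space, with $E\|F_1\|_V<\infty$. Then $\|n^{-1}\sum_{t=1}^nF_t-EF_1\|_V\to0$ a.s. See Straumann and Mikosch (2006, Theorem 2.7).
\item[Functional central limit theorem (FCLT).] Let $\{\xi_t\}$ be a stationary ergodic sequence of square integrable martingale differences in $\mathbb R^d$ with covariance matrix $K$. Then $n^{-1/2}\sum_{t=1}^{[ns]}\xi_t\stackrel{w}{\longrightarrow}K^{1/2}B_d(s)$. This follows from the ergodic theorem and Jacod and Shiryaev (2003, Theorem VIII.3.33). For i.i.d. vectors it is Donsker's theorem.
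\end{description}

\begin{lemma}\label{Lm1}
Let $V\subset\mathbb R^d$ be a closed ball centered at $\T_0$. Let $S_1,S_2,\dots$ be random continuously differentiable maps from $V$ to $\mathbb R^d$, let $S_0=0$, and let $\HT$ be random vectors. Assume that
\begin{enumerate}
\item[\rm(a)] almost surely, $\HT\to\T_0$ and $S_n(\HT)=0$ for all large $n$;
\item[\rm(b)] almost surely, $n^{-1}\pa S_n\to\Gamma$ uniformly on $V$, where $\Gamma(\T_0)$ is invertible;
\item[\rm(c)] $n^{-1/2}S_{[ns]}(\T_0)\stackrel{w}{\longrightarrow}K^{1/2}B_d(s)$.
\end{enumerate}
Then $n^{-1/2}S_{[ns]}(\HT)\stackrel{w}{\longrightarrow}K^{1/2}B_d^o(s)$ in $\mathbb D([0,1],\mathbb R^d)$.
\end{lemma}

\begin{proof}
Fix a sample path on which (a) and (b) hold, and let $n$ be large. Put $e_k=\|\pa S_k-k\Gamma\|_V$, so that $e_k=o(k)$. In the derivative of the centered sum (\ref{U}), the function $\Gamma$ cancels:
\[
\|\pa U_{n,k}\|_V=\Big\|(\pa S_k-k\Gamma)-\frac kn(\pa S_n-n\Gamma)\Big\|_V\leq2\max_{j\leq n}e_j=o(n).
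\]
Next, $-S_n(\T_0)=nG_n(\HT-\T_0)$, where $G_n$ is the average of $n^{-1}\pa S_n$ over the segment from $\T_0$ to $\HT$. Being a uniform limit, $\Gamma$ is continuous. Hence $G_n\to\Gamma(\T_0)$, and
\begin{equation}\label{rate}
n\|\HT-\T_0\|\leq O(1)\,\|S_n(\T_0)\|.
\end{equation}
Since $S_k(\HT)=U_{n,k}(\HT)$, the mean value inequality gives
\[
\max_{k\leq n}\|S_k(\HT)-U_{n,k}(\T_0)\|\leq o(n)\,\|\HT-\T_0\|\leq o(1)\,\|S_n(\T_0)\|.
\]
By (c), the right-hand side is $o_P(\sqrt n)$. By (c) and the continuous mapping theorem, $n^{-1/2}U_{n,[ns]}(\T_0)$ converges weakly to $K^{1/2}\{B_d(s)-sB_d(1)\}$.
\end{proof}

\noindent{\bf Proof of Theorems \ref{Thm1} and \ref{Thm2}.}\\
We apply Lemma \ref{Lm1} to $S_k=k\,\pa H_{\A,k}$ on a closed ball $V\subset N\cap\Theta$ with center $\T_0$ and radius $r$.

(a) By {\bf A1}--{\bf A3} and the ULLN, $H_{\A,n}$ converges a.s., uniformly on $\Theta$, to the continuous function $M(\T)=El_\A(X_1;\T)$. Since $M(\T)-M(\T_0)=d_\A(f_{\T_0},f_\T)$, its only minimizer is $\T_0$. Thus $\HT\to\T_0$ a.s. For large $n$, $\HT$ is an interior minimizer, so $S_n(\HT)=0$.

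(b) By {\bf A5}, the ULLN applies to $\pa^2l_\A(X_i;\cdot)$ on $V$. The limit at $\T_0$ is $-J_\A$, which is invertible by {\bf A6}.

(c) On $V$, the gradient of $l_\A(X_1;\cdot)$ is bounded by the integrable variable $\|\pa l_\A(X_1;\T_0)\|+r\|\pa^2l_\A(X_1;\cdot)\|_V$. Therefore $E\,\pa l_\A(X_1;\T_0)=\pa M(\T_0)=0$, and Donsker's theorem gives (c) with $K=K_\A$.

This proves Theorem \ref{Thm1}. Theorem \ref{Thm2} follows on applying the continuous functional $x\mapsto\sup_s\|x(s)\|^2$. \hfill$\Box$

\bigskip
We turn to Theorem \ref{Thm3} and assume its hypotheses from now on. Let $\mathcal F_t=\sigma(\ep_u:u\leq t)$. We use two facts about a strictly stationary GARCH process. First, $\sigma_t^2$ is a fixed measurable function of $(\ep_{t-1},\ep_{t-2},\dots)$ (Bougerol and Picard (1992)). Second, $E\sigma_t^{2\gamma}$ and $E|X_t|^{2\gamma}$ are finite for some $\gamma\in(0,1]$ (Berkes et al. (2003, Lemma 2.3)). By the first fact, all the stationary sequences below are ergodic. The letter $C$ denotes nonrandom constants that do not depend on $t$ or $\T$.

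By {\bf G4}, all coordinates of $\T_0$ are positive and $\lambda^2\T_0\in\Theta$ for some $\lambda>1$. Let $\Pi$ be the polydisc $\{\T\in\mathbb C^D:|\T_i|\leq\lambda^2\T_{0i}\text{ for all }i\}$. Let $V_0\subset\Theta$ be a closed ball about $\T_0$ on which $\T_{0i}/2\leq\T_i\leq\lambda\T_{0i}$ for all $i$. By {\bf G2}, there is $b\in(0,1)$ with $\sum_j|\beta_j|\leq b$ on $\Theta\cup\Pi$. With $L$ denoting the backshift operator, set
\begin{equation}\label{series}
v_t(\T)=\sum_{m=0}^\infty\Big(\sum_{j=1}^q\beta_jL^j\Big)^m\Big(\omega+\sum_{i=1}^p\A_iX_{t-i}^2\Big).
\end{equation}
On $\Theta\cup\Pi$, this series is dominated term by term by
\[
W_t=C\sum_{m=0}^\infty b^m\Big(1+\sum_{i=1}^{mq+p}X_{t-i}^2\Big),
\]
and $EW_t^\gamma<\infty$ because $x\mapsto x^\gamma$ is subadditive. So $v_t$ is continuous on $\Theta\cup\Pi$, is holomorphic inside $\Pi$, and satisfies the recursion in (\ref{rec}). Iterating the model equation gives $v_t(\T_0)=\sigma_t^2$. On $\Theta$, both $v_t$ and $\tilde v_t$ are at least $\underline\omega=\min_\Theta\omega>0$. We put
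\[
\Lambda_t=1+\log(W_t/\underline\omega)\geq1.
\]
This variable is $\mathcal F_{t-1}$-measurable, and $Ee^{\gamma\Lambda_t}<\infty$.

The derivatives of the loss with respect to $v$ are
\begin{equation}\label{phi}
\varphi^{(j)}(x,v)=v^{-j-\A/2}h_j(x^2/v),\qquad j=1,2,3,
\end{equation}
where
\[
h_1(z)=\frac{1+\A}2(1-z)e^{-\A z/2}-\frac{\A}{2\sqrt{1+\A}},\qquad
h_{j+1}(z)=-\Big(j+\frac\A2\Big)h_j(z)-z\frac{d}{dz}h_j(z).
\]
Each $h_j$ is bounded on $[0,\infty)$ if $\A>0$ and is affine if $\A=0$. In both cases, $|h_j(z)|\leq C(1+z)$.

\begin{lemma}\label{Lm2}
On $V_0$, we have $\|\pa v_t\|\leq C\Lambda_tv_t$ and $\|\pa^2v_t\|\leq C\Lambda_t^2v_t$. Moreover, $E\|\pa^2l_t\|_V<\infty$ for some closed ball $V\subset V_0$ centered at $\T_0$.
\end{lemma}

\begin{proof}
Expand (\ref{series}) into monomials, $v_t(\T)=\sum_\nu c_\nu\T^\nu$, and let $|\nu|$ denote the total degree. All $c_\nu$ are nonnegative. So for $\T\in V_0$, the weights $\pi_\nu=c_\nu\T^\nu/v_t(\T)$ form a probability distribution. Since $\lambda\T\in\Pi$,
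\[
\sum_\nu\pi_\nu\lambda^{|\nu|}=\frac{v_t(\lambda\T)}{v_t(\T)}\leq R:=\frac{W_t}{\underline\omega}.
\]
From $\log x\leq\sqrt x$ we get $|\nu|\log\lambda\leq\log R+(\lambda^{|\nu|}/R)^{1/2}$, and Minkowski's inequality yields
\[
\sum_\nu\pi_\nu|\nu|\leq\Big(\sum_\nu\pi_\nu|\nu|^2\Big)^{1/2}\leq\frac{\log R+1}{\log\lambda}=\frac{\Lambda_t}{\log\lambda}.
\]
On $V_0$, a partial derivative of $\T^\nu$ of order $j=1,2$ lies between $0$ and $C|\nu|^j\T^\nu$. Termwise differentiation now gives the two bounds.

In particular, $\log v_t$ is Lipschitz on $V_0$ with constant $C_0\Lambda_t$ for some nonrandom $C_0$. Let $V$ have radius $r<\gamma/C_0$. Then $X_t^2/v_t=\ep_t^2\,v_t(\T_0)/v_t\leq\ep_t^2e^{C_0r\Lambda_t}$ on $V$. By (\ref{phi}),
\begin{equation}\label{hess}
\pa^2l_t=v_t^{-\A/2}\Big\{h_2\Big(\frac{X_t^2}{v_t}\Big)\frac{\pa v_t\,\pa v_t'}{v_t^2}+h_1\Big(\frac{X_t^2}{v_t}\Big)\frac{\pa^2v_t}{v_t}\Big\}.
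\end{equation}
Hence $\|\pa^2l_t\|_V\leq C(1+\ep_t^2)\Lambda_t^2e^{C_0r\Lambda_t}$. This is integrable because $C_0r<\gamma$ and $\ep_t$ is independent of $\Lambda_t$.
\end{proof}

\begin{lemma}\label{Lm3}
Almost surely,
\[
\sum_{t=1}^\infty\Big\{\|\tilde l_t-l_t\|_\Theta+\|\pa\tilde l_t-\pa l_t\|_V+\|\pa^2\tilde l_t-\pa^2l_t\|_V\Big\}<\infty.
\]
\end{lemma}

\begin{proof}
In this proof, implied constants may depend on the sample path. For $t>p+q$, the difference $\Delta_t=\tilde v_t-v_t$ satisfies $\Delta_t=\sum_{j=1}^q\beta_j\Delta_{t-j}$. By induction, $\|\Delta_t\|_{\Theta\cup\Pi}=O(\rho^t)$ with $\rho=b^{1/(q+1)}<1$. Since $\tilde v_t$ is a polynomial and $V$ lies in the interior of $\Pi$, Cauchy's estimates show that the first two derivatives of $\Delta_t$ are $O(\rho^t)$ on $V$. Likewise, those of $v_t$ are $O(W_t)$. Now
\[
\tilde l_t-l_t=\Delta_t\int_0^1\varphi^{(1)}(X_t,v_t+u\Delta_t)\,du,
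\]
and (\ref{phi}) gives $|\varphi^{(j)}(x,v)|\leq C(1+x^2)$ for $v\geq\underline\omega$ and $j=1,2,3$. Differentiating the identity at most twice, we find that the $t$-th summand in the lemma is $O\big(\rho^t(1+X_t^2)(1+W_t)^2\big)$. Finally, $X_t^2+W_t$ is stationary with a finite moment of order $\gamma$, so it is $O(t^{1/\gamma})$ a.s. by the Borel--Cantelli lemma.
\end{proof}

The last lemma is the identifiability argument of Berkes et al. (2003) and Francq and Zako\"{\i}an (2004), arranged to give both of its conclusions at once.

\begin{lemma}\label{Lm4}
If $\T\in\Theta$ and $v_t(\T)=\sigma_t^2$ a.s., then $\T=\T_0$. If $c\in\mathbb R^D$ and $c'\pa v_t(\T_0)=0$ a.s., then $c=0$.
\end{lemma}

\begin{proof}
By stationarity, either hypothesis holds for all $t$. In the first case, put $c=\T-\T_0$ and subtract the recursions for $v_t(\T)$ and $\sigma_t^2$. In the second, differentiate the recursion at $\T_0$ in the direction $c$. Both give
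\[
c'(1,X_{t-1}^2,\dots,X_{t-p}^2,\sigma_{t-1}^2,\dots,\sigma_{t-q}^2)'=0\quad\text{a.s.}
\]
Write this as $c_0+P(L)X_t^2+Q(L)\sigma_t^2=0$, where $P$ and $Q$ are polynomials, $Q(0)=0$ and $\deg Q\leq q$. Apply $\mathcal B(L)$ and use $\mathcal B(L)\sigma_t^2=\omega_0+\mathcal A(L)X_t^2$. It follows that $(P\mathcal B+Q\mathcal A)(L)X_t^2$ is constant. If $P\mathcal B+Q\mathcal A$ were nonzero, its term of lowest degree would make some $X_u^2$, and hence $\ep_u^2$, measurable with respect to $\mathcal F_{u-1}$. This is impossible, so $P\mathcal B=-Q\mathcal A$.

By {\bf G3}, $\mathcal B$ divides $Q$. By {\bf G4}, $\deg\mathcal B=q$, so $Q$ is a constant multiple of $\mathcal B$. As $Q(0)=0$ and $\mathcal B(0)=1$, we get $Q=0$, and then $P=0$ and $c_0=0$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{Thm3}.}\\
We apply Lemma \ref{Lm1} to $S_k=\sum_{t=1}^k\pa\tilde l_t$ on the ball $V$ of Lemma \ref{Lm2}. For $m=0,1,2$ and $a\geq0$, we have $E[\ep_t^{2m}e^{-a\ep_t^2/2}]=(1+a)^{-m-1/2}E\ep_t^{2m}$, and therefore
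\begin{equation}\label{gauss}
Eh_1(\ep_t^2)=0,\qquad Eh_1^2(\ep_t^2)=k(\A),\qquad Eh_2(\ep_t^2)=\frac{2+\A^2}{4(1+\A)^{3/2}}>0.
\end{equation}
Here $k(\A)>0$, because $h_1$ is continuous and not identically zero.

(a) The function $l_t$ is bounded below by a constant, and $|l_t(\T_0)|\leq C(\ep_t^2+\Lambda_t)$ is integrable. Up to an additive constant, $\varphi(x,v)$ is $(2\pi)^{\A/2}$ times the loss $l_\A$ of the $N(0,v)$ density. Thus
\[
E[\,l_t(\T)-l_t(\T_0)\,|\,\mathcal F_{t-1}]=(2\pi)^{\A/2}\,d_\A\big(N(0,\sigma_t^2),N(0,v_t(\T))\big),
\]
and Lemma \ref{Lm4} gives $El_t(\T_0)<El_t(\T)\leq\infty$ for $\T\neq\T_0$. We now argue as in Wald (1949). By monotone convergence, each $\T\neq\T_0$ has a neighborhood $O$ in $\Theta$ with $E\inf_Ol_t>El_t(\T_0)$. By the ergodic theorem and Lemma \ref{Lm3}, almost surely $\inf_O\tilde H_{\A,n}>\tilde H_{\A,n}(\T_0)$ for large $n$, so that $\HT\notin O$. Finitely many such sets cover the complement in $\Theta$ of any open ball about $\T_0$. Hence $\HT\to\T_0$ a.s., and $S_n(\HT)=0$ for large $n$ by {\bf G4}.

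(b) By Lemmas \ref{Lm2} and \ref{Lm3} and the ULLN, $n^{-1}\pa S_n\to\Gamma=E\,\pa^2l_t$ a.s., uniformly on $V$. Conditioning (\ref{hess}) on $\mathcal F_{t-1}$ and using (\ref{gauss}), we obtain
\[
\Gamma(\T_0)=Eh_2(\ep_t^2)\;E\big[\sigma_t^{-\A-4}\,\pa v_t(\T_0)\,\pa v_t(\T_0)'\big],
\]
which is positive definite by Lemma \ref{Lm4}.

(c) The matrix $J_{1,\A}$ is finite by Lemma \ref{Lm2} and positive definite by Lemma \ref{Lm4}. By (\ref{gauss}), the vectors $\pa l_t(\T_0)=h_1(\ep_t^2)\,\sigma_t^{-\A-2}\,\pa v_t(\T_0)$ are martingale differences with covariance matrix $K=k(\A)J_{1,\A}$. The FCLT applies to them, and Lemma \ref{Lm3} transfers it to $\pa\tilde l_t(\T_0)$.

Lemma \ref{Lm1} gives the weak convergence, and the limit of $\tilde T_n^\A$ follows as in Theorem \ref{Thm2}. \hfill$\Box$

\bigskip
\noindent{\bf Proof of the claim in Remark \ref{Rm.K}.}\\
In the setting of Theorem \ref{Thm1}, let $M_i=\|\pa^2l_\A(X_i;\cdot)\|_V$. Since $EM_1<\infty$, we have $\max_{i\leq n}M_i=o(n)$ and $\sum_{i\leq n}M_i=O(n)$ a.s., so $\sum_{i\leq n}M_i^2=o(n^2)$ a.s. By (\ref{rate}), for large $n$,
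\[
\frac1n\sum_{i=1}^n\|\pa l_\A(X_i;\HT)-\pa l_\A(X_i;\T_0)\|^2\leq n\|\HT-\T_0\|^2\,\frac1{n^2}\sum_{i=1}^nM_i^2=o_P(1).
\]
The Cauchy--Schwarz inequality and the law of large numbers then give $\hat K_\A\to K_\A$ in probability. In view of Lemmas \ref{Lm2} and \ref{Lm3}, the same argument shows that $n^{-1}\sum_{t=1}^n\pa\tilde l_t(\HT)\,\pa\tilde l_t(\HT)'$ is consistent for $k(\A)J_{1,\A}$ in the GARCH case. \hfill$\Box$

\vspace{1cm}
\noindent{\bf References}
\begin{description}
\item Aue, A. and Horv\'ath, L. (2013). Structural breaks in time series. {\it Journal of Time Series Analysis} {\bf 34}, 1--16.
\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. {\it Biometrika} {\bf 85}, 549--559.
\item Berkes, I., Horv\'ath, L. and Kokoszka, P. (2003). GARCH processes: structure and estimation. {\it Bernoulli} {\bf 9}, 201--227.
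\item Berkes, I., Horv\'ath, L. and Kokoszka, P. (2004). Testing for parameter constancy in GARCH$(p,q)$ models. {\it Statistics \& Probability Letters} {\bf 70}, 263--273.
\item Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. {\it Journal of Econometrics} {\bf 52}, 115--127.
\item Francq, C. and Zako\"{\i}an, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. {\it Bernoulli} {\bf 10}, 605--637.
\item Hjort, N. L. and Koning, A. J. (2002). Tests for constancy of model parameters over time. {\it Journal of Nonparametric Statistics} {\bf 14}, 113--132. arXiv:2605.16335.
\item Horv\'ath, L. and Parzen, E. (1994). Limit theorems for Fisher-score change processes. In {\it Change-point Problems}, IMS Lecture Notes--Monograph Series {\bf 23}, 157--169.
\item Jacod, J. and Shiryaev, A. N. (2003). {\it Limit Theorems for Stochastic Processes}, 2nd ed. Springer, Berlin.
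\item Kang, J. and Song, J. (2020). A robust approach for testing parameter change in Poisson autoregressive models. {\it Journal of the Korean Statistical Society} {\bf 49}, 1285--1302.
\item Kirch, C. and Tadjuidje Kamgaing, J. (2012). Testing for parameter stability in nonlinear autoregressive models. {\it Journal of Time Series Analysis} {\bf 33}, 365--385.
\item Kulperger, R. and Yu, H. (2005). High moment partial sum processes of residuals in GARCH models and their applications. {\it The Annals of Statistics} {\bf 33}, 2395--2422.
\item Lee, S. and Song, J. (2009). Minimum density power divergence estimator for GARCH models. {\it TEST} {\bf 18}, 316--341.
\item Negri, I. and Nishiyama, Y. (2012). Moment convergence of $Z$-estimators and $Z$-process method for change point problems. arXiv:1206.6961.
\item Noack, A. (1950). A class of random variables with discrete distributions. {\it The Annals of Mathematical Statistics} {\bf 21}, 127--132.
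\item Song, J. (2021). Sequential change point test in the presence of outliers: the density power divergence based approach. {\it Electronic Journal of Statistics} {\bf 15}, 3504--3550.
\item Song, J. and Kang, J. (2021). Test for parameter change in the presence of outliers: the density power divergence-based approach. {\it Journal of Statistical Computation and Simulation} {\bf 91}, 1016--1039. arXiv:1907.00004.
\item Straumann, D. and Mikosch, T. (2006). Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. {\it The Annals of Statistics} {\bf 34}, 2449--2495.
\item Tsay, R. S. (1988). Outliers, level shifts, and variance changes in time series. {\it Journal of Forecasting} {\bf 7}, 1--20.
\item Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. {\it The Annals of Mathematical Statistics} {\bf 20}, 595--601.
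\item Zeileis, A. and Hornik, K. (2007). Generalized M-fluctuation tests for parameter instability. {\it Statistica Neerlandica} {\bf 61}, 488--508.
\end{description}

\end{document}
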